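# ON PENALTY AND SIMPLEX STEPS OF SUBLINEAR ARITHMETIC COST FOR STRUCTURED LINEAR PROGRAMS OF FIXED WIDTH

Claude

*Autonomous unpublished manuscript*

## PREFACE

Factorization methods for dynamic linear programs reduce the work of one step to a multiple of the number of periods. This seems to be the limit, since one step can change every variable.

This paper shows that, for blocks of fixed size, the same steps can be made exactly with fewer arithmetic operations than there are variables. It also examines how far the saving can go.

## ABSTRACT

We consider dynamic linear programs with $N$ periods, $d$ state variables and blocks of fixed size. We count arithmetic operations and ignore logarithmic factors. Suppose that the quadratic penalty trajectory is unique and that its coordinates vanish one at a time. Given a starting point and nearly linear preprocessing, each corner is then found in $N^{1-1/(d+1)}$ operations. For $d\ge2$, a simplex pivot with Bland's rule or a prescribed entering variable takes $N^{1-1/(\lfloor d/2\rfloor+1)}$ operations. Sublinear bounds also hold for Dantzig's rule, for the steepest-edge and random-edge rules in expectation, and for programs of bounded treewidth.

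Under the online matrix–vector conjecture, taken in the same model, the exponent $1/2$ for prescribed entering variables is optimal when $d=2$ or $3$. Under the orthogonal vectors conjecture, no fixed exponent below one is possible with polynomial dependence on $d$.

## 1. INTRODUCTION

A dynamic, or staircase, linear program minimizes a linear function of states $x^1,\dots,x^N\in\mathbb R^d$ and controls $u^0,\dots,u^{N-1}$ subject to

$$G_kx^k+D_ku^k=b_k,\qquad x^{k+1}=A_kx^k+B_ku^k+c_k,\qquad x^{k+1},u^k\ge0, \tag{1}$$

for $k=0,\dots,N-1$, with $x^0$ given. Its *block size* is the largest dimension of $x^k$, $u^k$ or $b_k$.

Chebotarev [1] solves such programs by following the minimizer of a quadratic penalty function from corner to corner. By updating triangular factors he makes the cost of a corner linear in $N$. Staircase versions of the simplex method [2, 3] pursue the same economy. Faster updating of the inverse, as in [4], does not by itself go below linear cost. The ratio test must still find which variable vanishes first, and all of them may be moving.

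Two exceptions are known. In networks, dynamic trees give logarithmic cost per pivot for suitable rules [5]. When the total number of variables is fixed, one can walk along a polytope by ray shooting [6]. For small treewidth, the interior-point method of Dong, Lee and Ye [7] has sublinear amortized cost per step, but it works with approximate iterates and does not make pivots. We know of no earlier sublinear bound for exact steps on general programs (1).

The main purpose of this paper is to give such bounds and to examine their limits. Put

$$\alpha(w)=1-\frac1{\lfloor w/2\rfloor+1}.$$

The symbol $\tilde O$ hides powers of $\log N$. For fixed block size, a given starting point and $\tilde O(N)$ preprocessing, we prove the following.

- A corner of a unique penalty trajectory costs $\tilde O(N^{d/(d+1)})$ operations, as long as the coordinates vanish one at a time (Theorem 2).
- For $d\ge 2$, a simplex pivot costs $\tilde O(N^{\alpha(d)})$ with Bland's rule or a prescribed entering variable, and $\tilde O(N^{\alpha(d+1)})$ with Dantzig's rule. The steepest-edge and random-edge rules have sublinear expected cost (Theorem 3).

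Section 6 gives a second ratio test, whose cost is polynomial in the block size and is governed by the relative changes of the variables. Section 7 gives conditional lower bounds. They match Theorem 3 for prescribed entering variables when $d=2,3$. They also show that the exponent in Theorem 2 cannot be bounded away from one if the dependence on $d$ is polynomial.

The algorithm combines the division of a tree into clusters, due to Frederickson [8], with known methods of geometric searching [9–12]. The link between them is a rank property, proved in the next section. A run of periods has $2d$ boundary values, but its basic variables fall into a bounded number of groups, each depending on only $d$ parameters.

As in [1], we count operations on numbers: arithmetic, comparisons and indexing have unit cost. The upper bounds say nothing about bit lengths or rounding errors.

## 2. A RANK PROPERTY OF TREE SYSTEMS

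A *tree system* of width $w$ and node size $\ell$ is a square nonsingular linear system distributed over a tree with $N$ nodes of degree at most three, as follows.

- A node $v$ owns a vector $z_v$ of at most $\ell$ unknowns.
- An edge $e$ owns a vector $y_e$ of at most $w$ unknowns.
- A node $v$ owns at most $\ell$ equations. They involve only $z_v$ and the vectors $y_e$ of the edges at $v$.

Some of the node unknowns are declared *watched*, and these carry distinct indices. In Sections 2–5, $w$ and $\ell$ are fixed and the hidden constants depend on them.

Let $C$ be a connected set of nodes. Its *boundary edges* have exactly one end in $C$. Its unknowns are those of its nodes and of all edges meeting it. Let $X_C$ be the solution set of the equations of $C$, and let $H_C$ be the solution space of the corresponding homogeneous equations. Then

$$\text{an element of } H_C \text{ that vanishes on the boundary edges is zero.} \tag{2}$$

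Indeed, extended by zero, it solves the whole homogeneous system. So a point of $X_C$ is determined by its boundary values. We write $Y_C$ for the affine set of these values.

**Lemma 1.** *Let $C$ have at most three boundary edges. In $O(|C|)$ operations one can compute $Y_C$ and express every unknown of $C$, on $X_C$, as an affine function of the boundary values.*

*Proof:* Root $C$ anywhere, and let $C_v$ consist of $v$ and its descendants in $C$. Each $C_v$ has at most four boundary edges.

Proceed from the leaves. At $v$, join the equations of $v$ to those describing $Y_{C_{v'}}$ for the children $v'$. This system has bounded size. By (2), it determines $z_v$ and the unknowns on the edges to the children from the boundary values of $C_v$. Gaussian elimination expresses them through these values and leaves equations for $Y_{C_v}$, of which we keep an independent set. Substitution from the root downward completes the computation. ∎

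Suppose that the tree is partitioned into connected sets with at most three boundary edges each. Contract each set $C$ to a node, and give it the equations of $Y_C$. We call the result the *coarse system*. The same elimination solves it in a number of operations proportional to the number of sets.

**Lemma 2.** *Let $C$ have at most two boundary edges. There is an order of the node unknowns of $C$, depending only on the tree, in which they split into $O(w\ell)$ consecutive groups with the following property. The unknowns of each group, regarded as linear functions on $H_C$, have rank at most $w$.*

*Proof:* If $C$ has at most one boundary edge, then $\dim H_C\le w$ by (2).

Otherwise let $e_0,v_1,e_1,\dots,v_r,e_r$ be the path that joins the two boundary edges, drawn from left to right. Let $W_i$ be the part of $C$ hanging from $v_i$. It is empty or has exactly one boundary edge. Use the order $v_1,W_1,v_2,W_2,\dots$.

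Let $L_i$ consist of the elements of $H_C$ that vanish on $e_i$ and everywhere to its right. Let $R_i$ consist of those that vanish on $e_i$ and everywhere to its left. If an element of $H_C$ vanishes on $e_i$, its left and right parts, each extended by zero, are again in $H_C$. Thus $L_i\oplus R_i$ is the kernel of evaluation on $e_i$, and

$$\operatorname{codim}(L_i\oplus R_i)\le w. \tag{3}$$

The spaces $L_i$ increase with $i$ and the spaces $R_i$ decrease. By (2), $\dim L_r\le w$ and $\dim R_0\le w$. Hence $(L_{i-1},R_{i-1})\ne(L_i,R_i)$ for at most $2w$ indices $i$, which we call exceptional.

If $i$ is not exceptional, the unknowns of $v_i$ and $W_i$ vanish on $L_{i-1}+R_i=L_i\oplus R_i$. This space stays the same along a run of consecutive nonexceptional indices. By (3), each of the at most $2w+1$ maximal runs may be taken as one group.

If $i$ is exceptional, take $W_i$ as one group, which is allowed because $\dim H_{W_i}\le w$. Take each unknown of $v_i$ as a separate group. ∎

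The spaces $L_i,R_i$ need not be computed. Scan the unknowns in the stated order, and start a new group whenever the rank would exceed $w$. By induction, the $j$-th greedy group ends no earlier than the $j$-th group of Lemma 2. So this scan gives no more groups than the lemma does.

## 3. THE OUTLINE OF THE ALGORITHM

We consider the following operations on a tree system.

- **(U)** Replace the unknowns, equations and watched sets of a bounded number of nodes. The new system must be nonsingular.
- **(V)** Report the value of a given unknown.
- **(R)** All watched unknowns are nonnegative, and a vector $f$ is given at one node. Adding $\theta f$ to the right-hand side there changes the solution to $z+\theta\dot z$. Report
$$\theta^*=\min\{z_i/(-\dot z_i):\ i\text{ watched},\ \dot z_i<0\}$$
and the least index attaining it, or report $\theta^*=\infty$.
- **(N)** Report the least index of a negative watched unknown, or that there is none.
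- **(M)** Report a watched unknown of least value.

We use a known result on ray shooting. See [9] for $k\le3$, and [10, 11] or the summary in [6] for $k\ge4$.

**Fact A.** *Fix $k\ge2$. Any $n$ affine functions on $\mathbb R^k$ can be preprocessed deterministically in $\tilde O(n)$ operations so that the following questions are answered in $\tilde O(n^{1-1/\lfloor k/2\rfloor})$ operations. Are all the functions nonnegative at a given point? If so, how far can one move from it in a given direction while they remain nonnegative?*

**Theorem 1.** *Fix $w\ge2$ and $\ell$. After $\tilde O(N)$ preprocessing, each of (U), (V), (R) and (N) can be performed deterministically in $\tilde O(N^{\alpha(w)})$ operations in the worst case. If (M) is also required, the same holds with $\alpha(w+1)$ in place of $\alpha(w)$.*

*Proof:* Put $\nu=\lfloor w/2\rfloor$ and $t=\lceil N^{\nu/(\nu+1)}\rceil$.

*Clusters.* Root the tree. Repeatedly mark a lowest node whose remaining subtree has more than $t$ nodes, and set that subtree aside. Then mark all lowest common ancestors of marked nodes, which at most doubles their number. The clusters are the individual marked nodes and the components formed by the other nodes.

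There are $O(N/t)$ clusters, each with at most $t$ nodes. An unmarked component has at most two boundary edges, since two marked nodes immediately below it would have their lowest common ancestor inside it.

*Stored data.* For each cluster $C$, apply Lemma 1 and split the watched unknowns into groups by Lemma 2. At a marked node, each unknown is its own group.

In each group choose at most $w$ unknowns whose linear parts form a basis for the group, and call them its coordinates. On $X_C$, every unknown of the group is an affine function of these coordinates.

Place the functions of the group, in order of index, at the leaves of a balanced binary tree. Build the structure of Fact A in $\mathbb R^w$ for every subtree. All this takes $\tilde O(|C|)$ operations, and the result depends only on the data of $C$.

*Operations (U) and (V).* For (U), rebuild the affected clusters in $\tilde O(t)$ operations. For (V), solve the coarse system in $O(N/t)$ operations and evaluate one affine function.

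*Operation (N).* Solve the coarse system and evaluate the coordinates of every group. In each group, descend the binary tree to the first negative function, if there is one. Compare the results.

*Operation (R).* Let $C_0$ contain the perturbed node. Apply Lemma 1 to $C_0$ with $f$ added to the right-hand side. Solve the coarse system with and without $f$, and examine the unknowns of $C_0$ directly.

For every other cluster $C$, both solutions restrict to points of $X_C$, and so does the line through them. Each group therefore receives a ray in $\mathbb R^w$, starting at a point where its functions are nonnegative. Fact A gives the least ratio in the group. To find the least index attaining it, descend the binary tree, going left whenever the left subtree has the same least ratio. Then compare all the groups.

The cost of (N) or (R) is

$$\tilde O\big(t+(N/t)\,t^{1-1/\nu}\big)=\tilde O(t)=\tilde O(N^{\alpha(w)}).$$

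*Operation (M).* For a group with functions $g_i$, also preprocess the functions $g_i(\xi)-\tau$ on $\mathbb R^{w+1}$. The largest absolute value of their coefficients gives a lower bound $\tau_0$ for all $g_i(\xi)$. A ray from $(\xi,\tau_0)$ in the direction of increasing $\tau$ then finds $\min_i g_i(\xi)$, and a descent finds the index. It remains to choose $\nu=\lfloor(w+1)/2\rfloor$. ∎

## 4. APPLICATION TO THE PENALTY TRAJECTORY

Collect all variables of (1) in a vector $z$, and write the program as $\min\{p^Tz: Az=b,\ z\ge0\}$. The penalty function of [1] is

$$F(q,z)=q\,p^Tz+\tfrac12\|Az-b\|^2+\tfrac12\sum_i\min(z_i,0)^2 .$$

For an index set $J$, let $I_J$ be the diagonal matrix with ones on $J$ and zeros elsewhere. Suppose that $z_i\le0$ on $J$ and $z_i\ge0$ off $J$. Then $z$ minimizes $F(q,\cdot)$ exactly when

$$M_Jz=A^Tb-qp,\qquad M_J=A^TA+I_J. \tag{4}$$

In the *tracing problem*, the minimizer $z(q)$ is assumed unique for $0<q\le Q_0$. The vector $z(Q_0)$ has no zero coordinate, and its signs are given. A *corner* is a value of $q$ at which a coordinate vanishes. It is *simple* if only one does. We must list the first $K$ corners below $Q_0$, with the vanishing coordinates. The list may stop at a corner that is not simple.

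**Theorem 2.** *For dynamic programs of fixed block size, the tracing problem can be solved deterministically in $\tilde O(N+KN^{d/(d+1)})$ operations. Apart from preprocessing, each corner costs $\tilde O(N^{d/(d+1)})$ operations.*

*Proof:* The initial matrix $M_J$ is nonsingular. Otherwise a small multiple of a null vector could be added to $z(Q_0)$, giving a second minimizer.

Suppose that a segment with nonsingular $M_J$ ends at a simple corner $Q$, where $z_i$ vanishes. Let $J'$ be $J$ with the membership of $i$ reversed. The point $z(Q)$ also satisfies (4) for $J'$. A small multiple of a null vector of $M_{J'}$, with suitable sign, could be added to it without violating the sign conditions for $J'$. So $M_{J'}$ is nonsingular too, and both matrices are positive definite.

By the Sherman–Morrison formula, passing from $J$ to $J'$ multiplies $dz_i/dq$ by $\det M_J/\det M_{J'}>0$. Hence $z_i$ passes through zero, and (4) for $J'$ describes the next segment.

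Now write (4) as a tree system on the path $0,\dots,N$. Node $k$ owns the variables of period $k$, each multiplied by its current sign, and all of them are watched. Node $0$ also owns a watched unknown $q$ and the equation $q=Q$, where $Q$ is the current parameter value.

The edge from $k$ to $k+1$ owns a copy of $x^{k+1}$, a copy of $q$, and the residual

$$\rho_k=A_kx^k+B_ku^k+c_k-x^{k+1}.$$

Each edge unknown has one defining equation at an adjacent node. The rows of (4) for period $k$ involve only that period's variables, $\rho_{k-1}$, $\rho_k$ and $q$, so they can be placed at node $k$. Eliminating the edge unknowns and $q$ returns (4). We thus have a tree system of width $2d+1$.

Perform (R) with the right-hand side of $q=Q$ decreasing. If $\theta^*=Q$, the last segment has been reached. Otherwise the next corner is $Q-\theta^*$. A second ratio test, with the reported coordinate temporarily unwatched, shows whether the corner is simple. Changing $Q$ and one sign is an operation (U). Finally, $\alpha(2d+1)=d/(d+1)$. ∎

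## 5. APPLICATION TO THE SIMPLEX METHOD

A *linear program of width $w$* is distributed over a tree as in Section 2. It has node variables $z_v\ge0$, free edge variables $y_e$, objective $p^Tz$, and equations

$$E_vz_v+\sum_{e\ni v}E_{ve}y_e=b_v .$$

A basis is a set of node variables whose columns, together with all the edge columns, form a nonsingular matrix. Program (1) has width $d$: let the edge from $k$ to $k+1$ own a copy of $x^{k+1}$. This does not change its bases or pivots.

Let $\bar p_j$ be the reduced cost of a nonbasic variable $j$. Let $\eta^j$ be the change of the basic solution per unit of $z_j$, and put

$$\gamma_j=1+\sum_{i\text{ basic}}(\eta_i^j)^2 .$$

Among the variables with $\bar p_j<0$, the steepest-edge rule maximizes $\bar p_j^2/\gamma_j$, and the random-edge rule chooses uniformly. For these two rules we need partition trees [12].

**Fact B.** *Fix $k\ge2$. Any $n$ points in $\mathbb R^k$ can be preprocessed in $\tilde O(n)$ operations so that the points in the intersection of two given open half-spaces are obtained, in $\tilde O(n^{1-1/k})$ operations, as a disjoint union of stored lists. In particular, they can be counted and sampled uniformly within this bound.*

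**Theorem 3.** *Fix $w\ge2$ and the node size, and let a feasible basis of a program of width $w$ be given. After $\tilde O(N)$ preprocessing, a complete simplex pivot costs:*

*(a) $\tilde O(N^{\alpha(w)})$ operations with a prescribed entering variable or with Bland's rule;*

*(b) $\tilde O(N^{\alpha(w+1)})$ operations with Dantzig's rule;*

*(c) $O(N^{1-c/w^2})$ expected operations with the steepest-edge or random-edge rule, where $c>0$ is an absolute constant.*

*Degenerate pivots are allowed, and (a) and (b) are deterministic worst-case bounds.*

*Proof:* The basis equations form a tree system, in which we watch the basic node variables. The ratio test for $j$ is (R) with $f=-a_j$, where $a_j$ is the column of $j$.

The dual equations also form a tree system of width $w$. Node $v$ owns multipliers $\pi_v$ and the reduced costs of its nonbasic variables, which we watch. Its equations are $a_j^T\pi_v=p_j$ for basic $j$, and $a_j^T\pi_v+\bar p_j=p_j$ for nonbasic $j$. An edge $e=uv$ owns a vector $\lambda_e$, with the equation $E_{ue}^T\pi_u=\lambda_e$ at $u$ and the equation $E_{ve}^T\pi_v=-\lambda_e$ at $v$. Eliminating $\lambda$ and $\bar p$ leaves the transposed basis system.

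Bland's entering variable is found by (N) in the dual system, and Dantzig's by (M). A pivot changes at most two nodes in each system. This proves (a) and (b).

For (c), use clusters of size at most $t$, to be chosen below. Write $\partial$ for the boundary values of a cluster $C$, and $\langle\cdot,\cdot\rangle$ for the scalar product over its basic variables. Store a basis $U$ of $H_C$, together with $\partial U$ and $\langle U,U\rangle$.

*The outside of a cluster.* Take an edge $e$ between clusters and one of its sides. The homogeneous equations on that side are solvable when $y_e$ lies in a certain subspace, and the solution is unique by (2). The sum of the squares of its basic variables is a quadratic form on that subspace.

The subspace and the form are computed in bounded time from the data of the adjacent cluster and from the subspaces and forms of its other boundary edges. Two sweeps of the coarse tree compute all of them in $O(N/t)$ operations. For every $C$ we thus obtain the space $Z$ of boundary values allowed by the outside, and the outside sum of squares $\Gamma$ as a form on $Z$.

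*A formula for $\gamma_j$.* For each nonbasic $j$ in $C$, fix a solution $\zeta^j$ of the equations of $C$ with right-hand side $-a_j$. One exists because these equations are independent. On $C$ we have $\eta^j=\zeta^j+U\xi^j$, where $\xi^j$ is determined by

$$\partial\zeta^j+\partial U\,\xi^j\in Z.$$

By nonsingularity, $Z$ meets the column space of $\partial U$ only in zero. Hence $\xi^j=\Xi\,\partial\zeta^j$ for a matrix $\Xi$ that is independent of $j$ and computable in bounded time. It follows that

$$\gamma_j=1+\langle\zeta^j,\zeta^j\rangle+2\langle\zeta^j,U\rangle\,\Xi\,\partial\zeta^j+\Gamma'(\partial\zeta^j), \tag{5}$$

where the quadratic form $\Gamma'$ is independent of $j$ and is computed from $\Gamma$, $\Xi$ and the stored data.

By Lemma 1, $\bar p_j$ is an affine function of the dual boundary values, with $O(w)$ stored coefficients. Let $\phi_j$ list these coefficients, the entries of $\partial\zeta^j$ and $\langle\zeta^j,U\rangle$, all pairwise products of these numbers, and $\langle\zeta^j,\zeta^j\rangle$. Then $\phi_j\in\mathbb R^k$ with $k=O(w^2)$, and $\phi_j$ depends only on the data of $C$. Moreover, $\bar p_j$, $\bar p_j^2$ and $\gamma_j$ are affine functions of $\phi_j$, with coefficients common to the cluster.

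*Computing the points $\phi_j$.* Choose $\dim H_C$ boundary coordinates that determine an element of $H_C$, and add equations setting them to zero. This turns $C$ into a nonsingular tree system of its own, which we use to define $\zeta^j$.

Apply the sweeps and (5) to this system, with single nodes as clusters. This gives all $\langle\zeta^j,\zeta^j\rangle$ in $O(|C|)$ operations. Each entry of $\partial\zeta^j$ or $\langle\zeta^j,U\rangle$ is a fixed linear function of $\zeta^j$, so one transposed solve gives it for all $j$. Thus the points $\phi_j$, and their structure from Fact B, are built in $\tilde O(|C|)$ operations.

*The search.* For $\mu\ge0$, the set

$$\{j:\ \bar p_j<0,\ \bar p_j^2>\mu\gamma_j\}$$

is cut out in each cluster by two half-spaces. We can therefore draw a uniform element of it in $\tilde O(Nt^{-1/k})$ operations. With $\mu=0$ this is the random-edge rule.

For the steepest edge, replace $\mu$ by the value $\bar p_j^2/\gamma_j$ just drawn, and repeat until the set is empty. Each draw at least halves the set with probability at least $1/2$, so the expected number of draws is $O(\log N)$. The choice $t=\lceil N^{k/(k+1)}\rceil$, together with (a), proves (c). ∎

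## 6. ANOTHER APPROACH TO THE RATIO TEST

The bounds above deteriorate as the width grows. We now give a method whose cost is polynomial in the node size. It examines a variable only after an appreciable relative change, an idea also used in [7]. Its summaries are merged in the manner of [13].

A *step* is an operation (R) with finite $\theta^*$, followed by an operation (U). Afterwards all watched unknowns must be nonnegative, and those outside the replaced nodes must have the values $z_i+\theta^*\dot z_i$. Simplex pivots with a prescribed entering variable are steps, and so are moves to simple corners. The *variation* of a step is

$$\sum_{i\text{ watched}}\min\{1,\ \theta^*|\dot z_i|/z_i\},$$

where a term with $z_i=0$ counts as one. The variation is at least one, because of the blocking variable. It can be bounded even when every $\dot z_i$ is nonzero.

**Theorem 4.** *Let the tree be a path, and let $2\le w\le\ell$ be arbitrary. A sequence of steps of total variation $V$ can be performed deterministically, including preprocessing, in*

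$$\ell^{O(1)}\Big(N+V\exp\big(O(\sqrt{\log N\log w})\big)\Big)$$

*operations. The hidden constants are absolute.*

*Proof:* We use barycentric spanners [14]. From any $n$ vectors in $\mathbb R^\kappa$ one can select, in $n\kappa^{O(1)}$ operations, at most $\kappa$ vectors of which all the others are linear combinations with coefficients in $[-2,2]$.

Put

$$h=\lceil\sqrt{\log N/\log w}\,\rceil,\quad r=\lceil N^{1/h}\rceil,\quad \kappa=2w+1,\quad \delta=\tfrac12(2\kappa)^{-h-1}.$$

Arrange the nodes in a hierarchy of intervals, of height at most $h$ and with at most $r$ children per interval. Each interval $C$ stores $Y_C$ and the affine maps giving the boundary values of its children.

A watched unknown is either *exposed* or has a positive reference value $\bar z_i$. In the second case put $g_i=z_i/\bar z_i-1$. Initially the zero unknowns are exposed, and the others have their own values as references.

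Each interval also stores a spanner of the functions $g_i$ listed by its children. A single node stores a spanner of its own unexposed functions. These functions are affine on $X_C$, so they lie in a space of dimension at most $\kappa$. Induction on the height gives, on $X_C$,

$$\max_{i\in C\text{ unexposed}}|g_i|\le(2\kappa)^{h+1}\max_{i\text{ listed by }C}|g_i|. \tag{6}$$

The hierarchy is built in $N\ell^{O(1)}$ operations. After a change at one node, it is repaired in $hr\ell^{O(1)}$ operations.

For a ratio test at node $v$, expose the watched unknowns of $v$. Cover the rest of the path by $O(hr)$ intervals of the hierarchy. Solve the coarse system to obtain their boundary values as functions of $\theta$.

Let $\theta_E$ be the least ratio among the exposed unknowns. Let $\theta_L$ be the least $\theta\ge0$ at which a function listed by one of the covering intervals has $|g_i|\ge\delta$. While $\theta_L$ is finite and $\theta_L\le\theta_E$, expose such an $i$, repair the lists, and recompute both numbers.

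By (6), all unexposed unknowns are positive for $0\le\theta<\theta_L$. This has two consequences. Every exposure in the loop occurs at a value $\theta_L\le\theta^*$. Also, when the loop stops, $\theta^*=\theta_E$ and all blocking unknowns are exposed.

Now perform the update. Give each positive watched unknown that is exposed, or lies in a replaced node, its new value as a reference. Zero unknowns remain exposed.

It remains to count exposures in the loop. Suppose that $i$ is exposed there. Let $S$ be the sum of its variation terms since its reference was last set, including the current step. If $S<\delta/2$, then $z_i/\bar z_i$ has stayed in $[1-S,e^S]$ throughout these steps. This contradicts $|g_i|\ge\delta$.

So each exposure in the loop uses at least $\delta/2$ of the total variation, and no term is used twice. Besides these exposures, a step handles $O(\ell)$ unknowns and the zero unknowns, which its variation counts. The total cost after preprocessing is therefore $Vhr\delta^{-1}\ell^{O(1)}$, which has the stated form. ∎

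## 7. LOWER BOUNDS

The two theorems of this section are unconditional reductions, valid both for the word RAM and for our arithmetic model. The conjectures applied to them are usually stated for the word RAM. To draw conclusions about arithmetic algorithms, one must assume them in the arithmetic model.

Both constructions use two kinds of periods.

- A *switch* with vector $g$ has controls $\sigma,\bar\sigma\ge0$ with $\sigma+\bar\sigma=1$, and adds $\sigma g$ to the state. To *throw* it is to raise $\sigma$ from $0$ to $1$.
- A *test* leaves the state unchanged and has one control, equal to a given affine function of the state.

We describe states without regard to sign. Adding a large constant to every state coordinate keeps the states positive throughout and puts the program in the form (1).

In the online matrix–vector problem, a Boolean $n\times n$ matrix $M$ is given. Then $n$ Boolean vectors $v$ arrive, and each Boolean product $v^TM$ must be reported before the next vector is seen. The conjecture of [15] is that total time $O(n^{3-\varepsilon})$ is impossible for every $\varepsilon>0$. It is shown there that allowing polynomial preprocessing of $M$ gives an equivalent conjecture.

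**Theorem 5.** *Consider dynamic programs with $d=2$ and block size two. Suppose that, after polynomial preprocessing, an algorithm can receive $O(N)$ entering variables one at a time and return the leaving variables in total time $O(N^{3/2-\varepsilon})$, where $0<\varepsilon\le1/2$. Then the online matrix–vector problem can be solved in time $O(n^{3-2\varepsilon})$ after polynomial preprocessing.*

*This holds even if the algorithm is required to work only when every pivot is nondegenerate, improves the objective and has a unique leaving variable.*

*Proof:* The state is $(\xi,\eta)$, initially $(0,0)$. The program starts with the following switches, in $n$ copies, one copy for each round:

- for each $j=1,\dots,n$, an *advance* $(1,2j-1)$, a *probe* $(0,-1)$ and a *release* $(0,1)$;
- one *reset* $(-n,-n^2)$.

Next comes a section for each row $i$ of $M$. For every $j$ with $M_{ij}=1$ it contains the test

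$$s_{ij}=\eta-2j\xi+j^2+\frac{i}{n+1}\ \ge0 .$$

Both before and after its tests, the section has $n$ switches $(0,1)$ and $n$ switches $(0,-1)$.

The objective is to maximize the sum of all $\sigma$. There are $N=\Theta(n^2)$ periods. The initial basis consists of the states, the variables $\bar\sigma$ and the test variables.

When $v$ arrives, treat each row with $v_i=0$ as follows. Throw an unused switch $(0,1)$ before its tests, and then an unused switch $(0,-1)$ after them. This raises $\eta$ by one in the tests of that row alone.

Now, for $j=1,\dots,n$, throw the $j$-th advance. The state leaving the initial switches becomes $(j,j^2)$. Then let the $j$-th probe variable $\sigma$ enter. Along this edge,

$$s_{ij'}=(j-j')^2+\frac{i}{n+1}+(1-v_i)-\sigma .$$

If $(v^TM)_j=0$, all tests remain positive and $\bar\sigma$ leaves. We then throw the release.

If $(v^TM)_j=1$, the leaving variable is $s_{ij}$ for the least $i$ with $v_i=M_{ij}=1$. In this case let the release variable $\sigma'$ enter. The equation $s_{ij}=0$ keeps $\sigma-\sigma'$ constant, so all tests stay fixed and $\bar\sigma$ leaves. Next let $s_{ij}$ enter. This raises $\sigma'$ to one, and $\bar\sigma'$ leaves.

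In both cases we have learned $(v^TM)_j$, and the probe has been cancelled.

After $j=n$, throw the reset. For each raised row, throw a switch $(0,1)$ after its tests and then a switch $(0,-1)$ before them. All test values are now back where they started.

Outside the probe and release pivots, every test is positive at both ends of each move, and hence along it. So all pivots have the stated properties. A round takes $O(n)$ pivots, and the $n$ rounds take $O(N)$. Since $N^{3/2-\varepsilon}=O(n^{3-2\varepsilon})$, the theorem follows. ∎

Under the conjecture, the exponent $\alpha(2)=\alpha(3)=1/2$ in Theorem 3(a) is thus optimal for prescribed entering variables.

The next reduction concerns paths determined entirely by the input. The *half-space problem* gives $n$ points $\zeta_j\in\mathbb Z^d$ and $m$ inequalities $h_i^Tx\le\tau_i$ with integer data. It asks whether every point satisfies every inequality.

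**Theorem 6.** *The half-space problem reduces, in $O(d(n+m))$ operations, to either of the following tasks for a dynamic program with $O(n+m)$ periods, $d$ state variables and block size $\max(d,2)$:*

*(a) the tracing problem with $K=n$;*

*(b) listing the first $n$ pivots of Bland's or Dantzig's rule from a given basis.*

*If the input numbers have $L$ bits, the program's numbers have $O(L+\log(dnm))$ bits.*

*Proof:* Check $\zeta_1$ directly, so that we may assume it satisfies all the inequalities. Let $\Delta\ge1$ be an integer upper bound for all $|h_i^T(\zeta_j-\zeta_l)|$, computed from the largest entries. Put $P=m\Delta+1$ and $\epsilon_i=1/(P+i)$. Both programs end with the $m$ tests

$$s_i=\tau_i+\epsilon_i-h_i^Tx .$$

At an integer point, $s_i$ is positive if inequality $i$ holds and negative otherwise.

*(a)* Let $\varphi$ be continuous on $[0,n+1]$ and linear between integers, with $\varphi(j)=\zeta_j$ for $1\le j\le n$ and $\varphi(0)=\varphi(n+1)=\zeta_1$. For $j=0,\dots,n$, the function

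$$F_j(q,a)=qa+\tfrac12(a-j)^2+\tfrac12\min(a,0)^2$$

has the unique minimizer

$$a_j(q)=\tfrac12(j-q)+\tfrac12\max(j-q,0).$$

The slope of $a_j$ jumps by $1/2$ at $q=j$. For $j\ge1$ put

$$g_j=2\big(\varphi(j+1)-2\varphi(j)+\varphi(j-1)\big).$$

Then $\varphi-\sum_{j\ge1}g_ja_j$ is affine. Since $a_0(q)=-q/2$, there are integer vectors $x^0$ and $g_0$ with

$$\varphi(q)=x^0+\sum_{j=0}^ng_ja_j(q)\qquad(0\le q\le n+1).$$

Start from the state $x^0$. Give period $j$ one control $a_j\ge0$ of cost one, the equation $a_j=j$, and the dynamics $x^{j+1}=x^j+g_ja_j$. Append the tests, and let all other costs be zero. The constraint matrix is square and, after reordering, triangular with nonzero diagonal. So $F(q,\cdot)$ is strictly convex.

Consider the candidate point with controls $a_j(q)$, whose states and test variables satisfy their equations exactly. Its tests see the state $\varphi(q)$. We always have $F\ge\sum_jF_j$, with equality at the candidate if its tests are nonnegative. In that case the candidate is the minimizer.

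Take $Q_0=n+1$. If all points satisfy all inequalities, the tests are positive throughout. The corners are then exactly $q=n,\dots,1$, where the controls $a_j$ vanish in turn. Otherwise a test vanishes at one of the first $n$ corners.

It remains to see that the first such corner is simple. It is not at an integer $q$, since the test values there are not integers. On the unit interval containing it, each falling test starts at $k_i+\epsilon_i$ and falls at rate $r_i$, where $k_i$ and $r_i$ are integers and $1\le r_i\le\Delta$. Tests $i$ and $l$ vanish together only if

$$(k_i+\epsilon_i)r_l=(k_l+\epsilon_l)r_i.$$

Comparing fractional parts gives $r_l(P+l)=r_i(P+i)$. Since $P>m\Delta$, this forces $r_i=r_l$ and then $i=l$. So the list of corners decides the problem.

*(b)* Start from the state $\zeta_1$. Use switches with vectors $\zeta_{j+1}-\zeta_j$ for $j=1,\dots,n-1$, indexed in this order, and append the tests. Maximize $\sum_j(n-j)\sigma_j$, starting with all $\sigma_j=0$. Both rules throw the switches in order until a test blocks. A test blocks exactly when some point violates an inequality. ∎

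Chen [16] proved the following under the orthogonal vectors conjecture, which is implied by the strong exponential time hypothesis. There is a constant $c$ such that finding the largest inner product between two sets of $n$ integer vectors, of dimension $c^{\log^*n}$ and with $O(\log n)$-bit entries, requires time $n^{2-o(1)}$. Binary search reduces this problem to $O(\log n)$ half-space problems. We obtain:

**Corollary 1.** *Assume the orthogonal vectors conjecture. For no $\varepsilon>0$ can the tracing problem with $K=N$ and block size $\max(d,2)$ be solved in time $f(d)N^{2-\varepsilon}$, where $f$ is a polynomial or a tower of exponentials of fixed height. The same holds for listing the first $N$ pivots of Bland's or Dantzig's rule.*

Indeed, $f(c^{\log^*N})=N^{o(1)}$ for every such $f$.

Theorem 6 also gives a comparison for fixed $d\ge4$. Put $\nu=\lfloor d/2\rfloor$. The best bound we know for the half-space problem is $\tilde O((nm)^{\nu/(\nu+1)}+n+m)$; see [6]. It is nearly linear in $m$ only for $n$ up to about $m^{1/\nu}$. Pivots of cost $N^{1-1/\nu-\varepsilon}$, with nearly linear preprocessing, would extend this range to $n=m^{1/\nu+\varepsilon}$. Theorem 3(a) attains the exponent $1-1/(\nu+1)$.

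## 8. APPLICATION TO BLOCK-ANGULAR AND OTHER SPARSE PROGRAMS

Consider first the block-angular programs of [1], with $N$ blocks of fixed size and a fixed number $d$ of coupling columns. Put the blocks on a path, and let every edge carry a copy of the coupling variables. This is a program of width $d$.

For the penalty equations, the edges also carry $q$ and a partial sum of the gradient with respect to the coupling variables. The width is then $2d+1$. So Theorems 2 and 3 hold with the same exponents as for dynamic programs.

More generally, join row $i$ of $A$ to column $j$ whenever $A_{ij}\ne0$. Suppose that this graph has a given tree decomposition of fixed width $\tau\ge1$. We may assume that its degrees are at most three and that its size $N$ is linear in the number of rows and columns.

Give every row and every column a home among the bags containing it. Assign every nonzero entry to one bag containing its row and its column. For each column, send copies of its variable from its home through the bags that contain it. For each row, send partial sums of its terms toward its home, and impose the row's equation there.

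Every edge unknown has one defining equation, and eliminating these unknowns returns $Az=b$. The resulting program has width at most $\tau+1$ and the same bases as the original.

For the penalty method, apply this construction to

$$\rho=Az-b,\qquad qp+A^T\rho+I_Jz=0.$$

Each member of a bag now represents one unknown and one equation. Together with $q$, this gives width at most $2\tau+3$.

**Corollary 2.** *For programs with such a decomposition, Theorem 3 holds with $w=\tau+1$. Under the assumptions of the tracing problem, each simple corner costs $\tilde O(N^{1-1/(\tau+2)})$ operations after $\tilde O(N)$ preprocessing.*

When the number of steps is known to be small, we also get a bound for the whole problem. Let $M$ be a nonsingular M-matrix of order $N$ and fixed half-bandwidth $\beta\ge1$. We seek $z\ge0$ with $v=Mz+c\ge0$ and $z^Tv=0$.

Chandrasekaran's method [17] starts with $J=\emptyset$. It solves $v_J=0$ with $z=0$ off $J$, and adds to $J$ an index with $v_i<0$. It finishes after at most $N$ additions, so band elimination gives a total of $O(N^2)$ operations.

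Let node $i$ own $z_i$ and $v_i$, and let the edge from $i$ to $i+1$ carry copies of $z_{i-\beta+1},\dots,z_{i+\beta}$. Each addition is then one operation (N) and one operation (U) at width $2\beta$. By Theorem 1, the total is $\tilde O(N^{2-1/(\beta+1)})$ operations.

## 9. CONCLUSION

For blocks of fixed size, the linear arithmetic cost of a step is not inherent in either the penalty method or the simplex method. The same corners and pivots can be found at sublinear cost. For prescribed entering variables and two or three states, the exponent is exactly $1/2$ under the online matrix–vector conjecture. If the dependence on the state dimension must be polynomial, then under the orthogonal vectors conjecture the linear bound of [1] cannot be improved by a fixed power of $N$.

We have not determined the exact exponent for simplex pivots with $d\ge4$, or for penalty corners with any fixed $d$. The results concern the cost of each step and do not bound the number of steps. The starting point is taken as given, and nonsimple corners of the penalty trajectory are not treated.
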